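\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\qP}{q^{\rm POPT}}
\newcommand{\T}{^{\rm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Structured patterns outperform randomly orthogonalized patterns
in learning by simple perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shinzato and Kabashima computed the learning curve of a perceptron trained on
random Welch bound equality (WBE) sequences and conjectured that it is optimal
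under a power constraint. We show that the teacher-student overlap for spherical
weights can be made larger. For a pattern ratio $\alpha$ slightly above one, we
determine the overlap of \emph{every} WBE matrix to third order in $\alpha-1$. It
equals the presumed optimal value plus a positive multiple of the sum of fourth
powers of the correlations between patterns. To this order, random WBE sequences
are the worst ones and orthogonal unions of regular simplices are the best. For
large $\alpha$, we construct non-adaptive patterns that improve the coefficient of
the classical $1/\alpha$ learning curve with probability arbitrarily close to one.
\end{abstract}

\section{Introduction}

The teacher-student perceptron is one of the few models in which the value of a
training set can be computed exactly \cite{Engel}. For independently and
identically distributed (i.i.d.) patterns and spherical weights, the Gibbs and
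Bayes generalization errors decay as $0.625/\alpha$ and $0.442/\alpha$, where
$\alpha$ is the number of patterns per weight \cite{GT,OH}. The underlying replica
formula is now a theorem \cite{BKMMZ}. It is natural to ask what is gained when the
patterns are designed in advance.

Shinzato and Kabashima \cite{SK}, building on \cite{Kab}, studied this question for
pattern matrices with Haar distributed singular vectors. They found that a flat
spectrum, realized for $\alpha>1$ by WBE sequences, does better than i.i.d.\
patterns. They conjectured that it gives the optimal performance under a power
constraint, and labelled its learning curve ``presumed optimal'' (POPT). They also
concluded, within the same class of matrices, that the leading coefficient at large
$\alpha$ cannot be improved.

Later work has supported this picture. Within the invariant class, flatter spectra
are better for expectation propagation with sign outputs \cite{MXM}. Message
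passing and free energies for this class are analyzed in \cite{ZJVM,OAI}. In related
problems, delocalized deterministic matrices behave like Haar matrices of the same
spectrum \cite{DSL,WZF}. Closest to our question, Shevchenko, K\"ogler, Hassani and
Mondelli \cite{SKHM} proved that random WBE sequences are asymptotically optimal
among \emph{all} matrices if the student is a linear function of the labels.

We show that the last conclusion is reversed for the Bayes student. Our main result
is a formula for the overlap of an arbitrary deterministic WBE matrix with $\alpha$
near one. It holds uniformly in the dimension and assumes no delocalization. It
shows that the POPT curve is exceeded on a whole interval of $\alpha$, and it solves
the design problem among WBE sequences to third order. A second result improves the
leading coefficient at large $\alpha$ at any prescribed confidence level. Neither
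result contradicts the optimality of the flat spectrum \emph{within} the Haar class.
They show that restricting to this class loses performance.

Section~\ref{sec:model} defines the model and states the formula, and
section~\ref{sec:scheme} proves it. Section~\ref{sec:ex} treats random patterns,
optimal WBE sequences and the asymptotic learning curve. The last section lists what
remains open.

\section{Model definition}\label{sec:model}

A teacher $w\sim N(0,I_N)$ labels the rows $x_1,\dots,x_p$ of a known $p\times N$
matrix $X$ by $y_\mu=\sgn(x_\mu\T w)$. We put $\alpha=p/N$ and measure performance by
\[
 q(X)=N^{-1}\E\,\bigl|\E[w|y]\bigr|^2 .
\]
This is the mean overlap between the teacher and a student drawn from the posterior,
and $1-q$ is the Bayes mean squared error per weight. For a teacher on the sphere of
radius $\sqrt N$, the overlap is multiplied by $N/(\E|w|)^2=1+O(1/N)$. Rescaling $X$
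does not change the labels, so a power constraint can always be met.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and
let $\xi\sim N(0,1)$. For $\alpha>1$ and a flat spectrum, the saddle point equations
of \cite[section 4.2]{SK} reduce to
\begin{equation}\label{popt}
 q=\alpha U(v),\quad v=\frac{1-q}{1-q/\alpha},\quad
 U(v)=\E J\Bigl(\xi\sqrt{\tfrac{1-v}{v}}\Bigr),\quad
 J=\frac{\phi^2}{\Phi(1-\Phi)} .
\end{equation}
We call the solution $\qP(\alpha)$. Section~\ref{sec:haar} checks that it is unique
and is the true limit for random WBE sequences.

We say that $X$ is a \emph{WBE matrix} if its rows have equal length and $X\T X$ is a
positive multiple of the identity. Such rows are also called an equal-norm tight
frame. Let $P$ be the orthogonal projection of $\R^p$ onto the complement of the
range of $X$, and set
\[
 \eps=1-\frac1\alpha,\qquad Q(X)=\frac1p\sum_{j\ne k}P_{jk}^4 .
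\]
Then $P_{jj}=\eps$, and the cosine between $x_j$ and $x_k$ is $-P_{jk}/(1-\eps)$.
Since $|P_{jk}|\le\eps$ and $\sum_{k\neq j}P_{jk}^2=\eps(1-\eps)$, we have
$0\le Q\le\eps^3(1-\eps)$. We use the constants
\[
 s=\frac2\pi,\quad a=\sqrt s,\quad r=1-s,\quad s_2=2s-1,\quad s_3=2-3s,\quad
 \gamma_2=\frac{ass_2}{2r^2},\quad \gamma_3=-\frac{as^2s_3}{3r^3},
\]
and
\begin{equation}\label{kappa}
 \kappa=-\frac{s^2}6+2ass_3\gamma_2+2\gamma_2^2(s_2^2+r^2s_3)-6r^3\gamma_3^2 .
\end{equation}
The four terms are approximately $-0.06755$, $0.04813$, $0.04782$ and $-0.01181$, so
$\kappa\simeq0.0166>0$.

\begin{theorem}\label{main}
There are absolute constants $\eps_0,C>0$ such that every WBE matrix with
$0<\eps\le\eps_0$ satisfies
\[
 \bigl|\,q(X)-\qP(\alpha)-\kappa\,Q(X)\,\bigr|\le C\eps^{7/2}.
\]
\end{theorem}

The first term of \eqref{kappa} is what a linear student sees. It is negative, in
agreement with \cite{SKHM}. The sign of $\kappa$ is therefore due to the nonlinear
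part of the posterior mean.

\section{Analytical scheme}\label{sec:scheme}

We first develop a power counting for polynomials in $P$. We then evaluate a family
of cubic students, and finally show that the posterior mean is close to one of them.

We use two standard properties of a Gaussian measure $N(0,I)$ conditioned on a convex
set \cite{BL,Ledoux}. It satisfies the Poincar\'e inequality with constant one. Also,
\begin{equation}\label{shift}
 \text{a change of measure with density at most $L$ moves its mean by at most
 $\sqrt{2\log L}$.}
\end{equation}

\subsection{Diagrams and power counting}

For $0\le\eta\le\eps$, let $z\sim N(0,I-P/(1+\eta))$ and $y=\sgn z$. For $\eta=0$ we
may take $z=X(X\T X)^{-1/2}w$. Let $Z$ be $z$ rescaled to unit variance. Its
correlations are $\rho_{jk}=-P_{jk}/(1+\eta-\eps)$ for $j\ne k$.

Products and functions of vectors are taken componentwise. For random vectors in
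$\R^p$ we write
\[
 \ip uv=p^{-1}\E\,u\T v,\qquad \|v\|_k^k=p^{-1}\textstyle\sum_j\E|v_j|^k .
\]
The notation $v=O_2(\eps^l)$ means $\|v\|_2\le C\eps^l$. The notation
$v=\cO(\eps^l)$ means that, for each $k$, $\|v\|_k\le C_k\eps^l$ when $\eps$ is small
enough. No constant depends on $p$ or $P$, and only finitely many $k$ will be needed.

A \emph{diagram} is a connected rooted multigraph $\Gamma$, with loops allowed. Each
non-root vertex $v$ carries a function $f_v$ of polynomial growth, which is even or
odd according to the degree of $v$. The value of $\Gamma$ is the vector with $i$th
component
\[
 \sum_{(j_v):\,j_{\rm root}=i}\ \prod_{\text{edges }uv}P_{j_uj_v}\prod_v f_v(z_{j_v}).
\]
Let $c(\Gamma)=\#\text{edges}-\#\text{vertices}+1$ be the cycle rank. Part (i) below
is a refinement, for our $P$, of the graph sum bound of Mingo and Speicher \cite{MS}.

\begin{lemma}\label{count}
{\rm(i)} Let $\Gamma$ have even degrees, and omit the functions $f_v$. Then the above
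sum is at most $C(2\eps)^{c(\Gamma)}$ in absolute value, whether or not the indices
are required to be distinct. Here $C$ depends only on the number of vertices.

{\rm(ii)} If $n$ non-root vertices of a diagram $\Gamma$ satisfy $\E f_v(z_1)=0$,
then its value is $\cO(\eps^{c(\Gamma)+n/2})$.
\end{lemma}

\begin{proof}
(i) We treat the unrestricted sum, allowing arbitrary vertex weights bounded by one.
A connected graph with even degrees has no bridge. It is therefore built from the
root by attaching $c(\Gamma)$ paths or cycles in succession.

Summing over the interior vertices of the last one gives a matrix
$Pd_1Pd_2\cdots P$ with diagonal contractions $d_l$. Its $(j,k)$ entry is the inner
product of a vector depending on $j$ and a vector depending on $k$, both of length at
most $\sqrt\eps$. By Grothendieck's inequality \cite{Pisier}, the matrix is $2\eps$
times an average of matrices $(u_ju'_k)$ with $|u_j|,|u'_k|\le1$. We absorb $u$ and
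$u'$ in the weights and use induction.

The restricted sum follows by inclusion-exclusion, because each identification of
two vertices raises the cycle rank by one.

(ii) Let $H_n$ be the monic Hermite polynomials. For distinct indices and small
$\eps$ we have the diagram formula \cite{Taqqu}
\begin{equation}\label{hermite}
 \E\prod_vf_v(Z_{j_v})=\sum_{(n_{uv})}\ \prod_{u<v}\frac{\rho_{j_uj_v}^{n_{uv}}}{n_{uv}!}
 \prod_v\E[f_v(\xi)H_{d_v}(\xi)],\qquad d_v=\sum_un_{uv}.
\end{equation}
We regard $n_{uv}$ as a number of added \emph{Gaussian edges}. Since
$|\E f_vH_d|\le(\E f_v^2)^{1/2}\sqrt{d!}$, the terms with $l$ Gaussian edges have
coefficients of total size at most $C^{l+1}$.

For even $k$, the $k$th power of the value is $k$ copies of $\Gamma$ glued at the
root. Split its sum according to which indices coincide, and apply \eqref{hermite}.
By parity, every surviving graph has even degrees. Each of the $kn$ mean-zero
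vertices must be identified with another vertex or meet a Gaussian edge. This needs
at least $kn/2$ identifications and Gaussian edges in all, each of which raises the
cycle rank by one. Now apply (i) and sum a geometric series in $l$.
\end{proof}

The same expansion shows that, in the mean of a diagram with a function of matching
parity at the root, graphs of cycle rank at least four contribute $O(\eps^4)$. For
the other graphs we use $c=1+\sum_v(\deg v-2)/2$.

\subsection{Overlap of cubic students}

In this subsection $\eta=0$, so that $PZ=0$ and $q=\|\E[Z|y]\|_2^2$. Put
\[
 b=Py,\quad \sigma^2=r\eps(1-\eps),\quad
 F_2=y(b^2-\sigma^2)-2\eps rb,\quad F_3=b^3-3\sigma^2b .
\]
For any $\eta$, lemma~\ref{count} gives
\begin{equation}\label{sizes}
 b=\cO(\eps^{1/2}),\qquad F_2=\cO(\eps),\qquad F_3,\ PF_2,\ PF_3=\cO(\eps^{3/2}).
\end{equation}
Every function $m$ of the labels satisfies $q\ge2\ip Zm-\ip mm$. Let $R(c)$ be the
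right side for $m=(I-P)(c_0y+c_2F_2+c_3F_3)$.

\begin{lemma}\label{cubic}
The maximum of $R(c)$ over any fixed, sufficiently large ball is
$\qP+\kappa Q+O(\eps^{7/2})$.
\end{lemma}

\begin{proof}
Let $\psi=y-aZ$. Then $b=P\psi=h+\eps\psi$, where $h_i=\sum_{j\ne i}P_{ij}\psi_j$, and
\begin{align}
 F_2&=y(h^2-\sigma^2)+2\eps(y\psi-r)h+\eps^2(y\psi^2-2r\psi),\label{F2}\\
 F_3&=(h^3-3\sigma^2h)+3\eps\psi(h^2-\sigma^2)+3\eps^2\psi^2h+\eps^3\psi^3.\label{F3}
\end{align}
At a single site,
\begin{gather*}
 \E Z\psi=0,\quad \E\psi^2=\E y\psi=r,\quad \E\psi H_3=-a,\quad \E\psi^2H_2=0,\\
 \E|Z|\psi^2=as_2,\quad \E Z\psi^3=-as_3,\quad \E y\psi^3=1-2s^2,\quad
 \E\psi^4-3r^2=-2s_2^2 .
\end{gather*}

\emph{One-site moments.} Expand $\ip{f(Z)}{h^k}$, where $f$ has the parity of $k$.
Every non-root vertex is adjacent to the root. Because $\E Z\psi=0$, a non-root
vertex of degree two must be joined to the root by two edges of $h$. Graphs having
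only such vertices give Gaussian moments of variance $\sigma^2$, corrected for the
distinctness of the indices.

Only two other graphs have cycle rank at most three. One is a fourfold edge at the
root. The other is a triangle whose side opposite the root is a triple Gaussian
edge. Averaged over the root, the product of the entries of $P$ sums to
$Q+O(\eps^4)$ in both cases; for the triangle this uses $P^2=P$. Hence, with errors
$O(\eps^4)$,
\begin{align*}
 \ip fh&=O(\eps^3),& \ip f{h^2}&=(\sigma^2-sQ/6)\E f,& \ip f{h^3}&=as_3Q\,\E Zf,\\
 \ip f{h^4}&=(3\sigma^4-2s_2^2Q)\E f,& \ip f{h^5}&=0,& \ip f{h^6}&=15\sigma^6\E f .
\end{align*}
Inserting these in \eqref{F2} and \eqref{F3} gives, to the same accuracy,
\begin{align*}
 \ip Zy&=a,& \ip bb&=r\eps-sQ/6,\\
 \ip Z{F_2}&=as_2\eps^2-asQ/6,& \ip Z{F_3}&=-as_3(\eps^3-Q),\\
 \ip y{F_2}&=rs_2\eps^2-sQ/6,& \ip y{F_3}&=(1-2s^2)\eps^3+ss_3Q,\\
 \ip b{F_2}&=-s_2^2\eps^3+ss_3Q,& \ip b{F_3}&=3r^2\eps^3-2s_2^2Q,\\
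 \ip{F_2}{F_2}&=2r^2\eps^2-4r^3\eps^3-2s_2^2Q,&
 \ip{F_2}{F_3}&=\ip{F_3}{F_3}=6r^3\eps^3 .
\end{align*}

\emph{Two-site moments.} By lemma~\ref{count}, $P$ maps the first terms of \eqref{F2}
and \eqref{F3} to $\cO(\eps^{3/2})$ and the other terms to $\cO(\eps^2)$. Up to
$O(\eps^{7/2})$ we may thus keep only the first terms in
$\ip{F_l}{PF_{l'}}=p^{-1}\sum_{j,k}P_{jk}\E F_{l,j}F_{l',k}$. The part with $j=k$ is
$2r^2\eps^3+O(\eps^4)$ if $l=l'=2$, and is $O(\eps^4)$ otherwise.

For $j\ne k$, each of the two sites has the edge $P_{jk}$ and three legs, of types
$y,h,h$ or $h,h,h$. Both sites have degree at least four. The cycle rank is therefore
at least three, with equality only when the six legs are joined in pairs. The legs
$y$ and $h$ of one site cannot be paired, since $h_j$ omits $j$ and $\E Z\psi=0$.
Pairings of two $h$ legs of one site cancel against the terms containing $\sigma^2$.

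So the legs of $j$ are matched with those of $k$. To leading order, a pair $yy$ gives
$-sP_{jk}$, a pair $yh$ gives $rP_{jk}$, and a pair $hh$ gives
$r(P^2)_{jk}=rP_{jk}$. Counting the matchings, we obtain
\[
 \ip{F_2}{PF_2}=2r^2\eps^3+(4r^3-2sr^2)Q,\qquad
 \ip{F_2}{PF_3}=\ip{F_3}{PF_3}=6r^3Q,
\]
up to $O(\eps^{7/2})$.

\emph{Optimization.} Put $\Delta=\eps^3-Q\ge0$. Maximizing first over $c_0$ leaves,
up to $O(\eps^{7/2})$,
\begin{multline*}
 \frac{s}{1-r\eps}-\frac{s^2}{6}Q+2c_2\,as\bigl[s_2\eps^2(1-s\eps)+s_3Q\bigr]\\
 -c_2^2\bigl[2r^2\eps^2-(4r^3+2r^2)\eps^3-2(s_2^2+r^2s_3)Q\bigr]
 +6r^3\Delta\bigl[2c_3(\gamma_2+\gamma_3-c_2)-c_3^2\bigr].
\end{multline*}
The maximum is at $c_3=\gamma_2+\gamma_3-c_2$ and $c_2=\gamma_2+O(\eps)$. Up to
$O(\eps^4)$ it equals
\begin{equation}\label{series}
 s+sr\eps+(sr^2+2r^2\gamma_2^2)\eps^2
 +\bigl(sr^3+2r^2\gamma_2^2(3-4s)+6r^3\gamma_3^2\bigr)\eps^3+\kappa Q .
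\end{equation}

Finally, \eqref{popt} reads $(1-\eps)q=\E J\bigl(\xi\sqrt{\eps q/(1-q)}\bigr)$, where
\[
 J(x)/s=1-rx^2+\bigl(\tfrac12-\tfrac43s+s^2\bigr)x^4
 +\bigl(-\tfrac16+\tfrac{41}{45}s-\tfrac53s^2+s^3\bigr)x^6+O(x^8).
\]
Solving order by order gives exactly \eqref{series} with $Q=0$, with error
$O(\eps^4)$. Numerically,
$\qP=0.63662+0.23134\eps+0.15700\eps^2+0.07543\eps^3+\cdots$.
\end{proof}

This proves the lower bound in theorem~\ref{main}.

\subsection{The posterior mean}

For the upper bound we prove the following statement about a slightly softened model.

\begin{lemma}\label{post}
Let $\eta=\eps^{32}$. There are uniformly bounded constants $c_0,c_2,c_3$ such that
\[
 \E[z|y]=m^\circ+O_2(\eps^{7/4}),\qquad m^\circ=(I-P)(c_0y+c_2F_2+c_3F_3).
\]
\end{lemma}

The idea is to write $z-m^\circ$, up to a small error, as the Gaussian divergence of
a field tangent to the walls of the orthant. The field is built from Stein kernels
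\cite{Stein} of the one-site measures of the adaptive TAP approximation \cite{OW}.

\begin{proof}
\emph{Step 1: one-site functions.} Put $\chi=\eps/r$. Consider the density
$\nu(t)\propto\exp[-(1+\chi)t^2/2+xt]$ on $t>0$. We parametrize it by its mean
$\mu\in[a/2,2a]$, which is a smooth increasing function of $x$. Define
\[
 A(t)=\frac{1}{\nu(t)}\int_t^\infty\nu,\qquad
 \tilde\tau=\frac{1-A(t)/A(0)}{1+\chi},\qquad
 \tau=\frac{\tilde\tau}{1-\chi\tilde\tau},\qquad \vartheta(\mu)=x-\chi\mu .
\]
Differentiation gives $\tilde\tau\,((1+\chi)t-x)-\tilde\tau'=t-\mu$, or equivalently
\begin{equation}\label{ode}
 \tau\,(t-\vartheta)-\frac{\tau'}{1+\chi\tau}=t-\mu .
\end{equation}
Since $A(t)=\int_0^\infty\exp[-(1+\chi)(tu+u^2/2)+xu]\,du$, all derivatives of $\tau$
in $(t,\mu,\chi)$ are bounded. Moreover $0\le\tau\le1$, and $\tau$ is comparable to
$\min(t,1)$.

Let $\tau^0$ and $\tau^1$ be $\tau$ and $\partial_\mu\tau$ at $\mu=a$, $\chi=0$,
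extended as even functions of $t$. The half-normal mean of $\tau^0$ is the
half-normal variance $r$.

\emph{Step 2: the candidate.} Write
$\vartheta^{-1}(u)=\mu_0+\mu_1u+\mu_2u^2+\mu_3u^3+O(u^4)$. Here $\mu_0=a+O(\eps)$ and
$\mu_1=r+O(\eps)$. By the implicit function theorem there is $\lambda=a/r+O(\eps)$
with
\[
 c_0:=\mu_0+\mu_2\lambda^2\sigma^2=\mu_1\lambda-2\eps r\mu_2\lambda^2+3\sigma^2\mu_3\lambda^3 .
\]
Set $c_2=\mu_2\lambda^2$, $c_3=-\mu_3\lambda^3$ and
$u^\circ=-\lambda b-\mu_1^{-1}P(c_2F_2+c_3F_3)$. Substitution and \eqref{sizes} give
\[
 m^\circ=\mu_0y+\mu_1u^\circ+\mu_2y(u^\circ)^2+\mu_3(u^\circ)^3+\cO(\eps^2)
 =a(y-b)+\cO(\eps).
\]
Obtain $\hat m$ from $m^\circ$ by clipping each $y_jm^\circ_j$ to $[a/2,2a]$, and put
$u=y\,\vartheta(y\hat m)$. Markov's inequality with high moments gives
$\hat m-m^\circ=\cO(\eps^{40})$, and then $u-u^\circ=\cO(\eps^2)$. Note that
$Pm^\circ=0$ and $Pu^\circ=u^\circ$.

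Let $\tau_j$ be $\tau(|z_j|)$ with parameter $\mu=y_j\hat m_j$. Let $\tau_j'$ be its
derivative in $z_j$ at fixed $y$. Then
\begin{equation}\label{tauexp}
 (\tau_j)_j=\tau^0(z)-a\,yb\,\tau^1(z)+\cO(\eps).
\end{equation}

\emph{Step 3: an exact identity.} With $D=\diag(\tau_j)$, define
\[
 G=P(PDP+\eta I)^{-1}P,\qquad \Pi=I-DG,\qquad V=\Pi D .
\]
The matrix $(D+\eta)^{1/2}G(D+\eta)^{1/2}$ is an orthogonal projection, and
$\|G\|\le1/\eta$. It follows that
\begin{equation}\label{norms}
 \|V\|\le1,\quad \|\Pi D^{1/2}\|\le1,\quad \|DG\|\le\eta^{-1/2},\quad
 |DGv|^2\le\sum_j\frac{v_j^2}{\tau_j+\eta}.
\end{equation}
We also have $VP=\eta DG$ and $\partial_jV=\tau_j'\,\Pi e_je_j\T\Pi\T$, where $e_j$
is a coordinate vector.

The precision matrix of $z$ is $I+P/\eta$, and the $j$th row of the symmetric matrix
$V$ vanishes when $z_j=0$. We can therefore integrate by parts in each orthant
without boundary terms. For any field $\theta$ that is bounded with bounded
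derivatives in each orthant,
\begin{equation}\label{ibp}
 \E\bigl[\Lambda\T\theta-\tr(V\nabla\theta)\,\big|\,y\bigr]=0,\qquad
 \Lambda=Vz+DGz-\Pi\,(\tau_j'\Pi_{jj})_j .
\end{equation}
In particular $\E[\Lambda|y]=0$. Using \eqref{ode}, we can rewrite $\Lambda$ as
\[
 \Lambda=z-\hat m+DG\hat m+Vu+\Pi\zeta,\qquad
 \zeta_j=\tau_j\tau_j'\Bigl(G_{jj}-\frac{\chi}{1+\chi\tau_j}\Bigr).
\]
Here $DG\hat m=DG(\hat m-m^\circ)$ and $Vu=V(u-u^\circ)+\eta DGu^\circ$. Both are
$O_2(\eps^2)$ by \eqref{norms}. Thus
\begin{equation}\label{Lambda}
 \Lambda=z-m^\circ+\Pi\zeta+O_2(\eps^2).
\end{equation}

\emph{Step 4: the diagonal of $G$.} Let $S=(P_{jk}^2)$. Its row and column sums are
$\eps$, so $\|Sv\|_k\le\eps\|v\|_k$. Put $W=S(\tau^0(z)-\E\tau^0(z))$ and
$g=\tau^0(\tau^0)'$, an odd Lipschitz function. For any bounded odd $f$,
lemma~\ref{count} gives
\begin{equation}\label{three}
 W=\cO(\eps^{3/2}),\qquad P(g(z)W)=\cO(\eps^2),\qquad S(bf(z))=\cO(\eps^2).
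\end{equation}

Let $B=r^{-1}P(D+\eta-r)P$. We claim that
$p^{-1}\E\tr B^{2l}=O(\eps^{1+l})$ for each $l$. Split $D+\eta-r$ into
$\tau^0(z)-\E\tau^0(z)$ and a remainder $d=\cO(\eps^{1/2})$. For the first part, the
bound is lemma~\ref{count} applied to a cycle with $2l$ mean-zero vertices. For the
second, Jensen's inequality gives $\tr(P\diag(d)P)^{2l}\le\eps\sum_jd_j^{2l}$. The
triangle inequality for Schatten norms proves the claim.

The spectral measure of $B$ at $Pe_j$ has mass $\eps$. Jensen's inequality for this
measure shows that the diagonal of $|B|^l$ is $\cO(\eps^{1+l/2})$. Now expand
\[
 G=r^{-1}\sum_{l=0}^{65}(-B)^lP+B^{66}G .
\]
The last term is at most $\eta^{-1}B^{66}$ as a quadratic form. So all terms with
$l\ge2$, including the last, have diagonal $\cO(\eps^2)$. Treating the term $l=1$ by
\eqref{tauexp} and \eqref{three}, we obtain
\[
 (G_{jj})_j=\chi-r^{-2}W+\cO(\eps^2).
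\]
Hence $\zeta=-r^{-2}g(z)W+D^{1/2}\cO(\eps^2)$, and $\Pi$ maps the last term to
$O_2(\eps^2)$.

It remains to estimate $DG(gW)=DG\,P(gW)$. Since $\tau_j$ is comparable to
$\min(|z_j|,1)$, we have $\|(\tau_j+\eta)^{-1}\|_{64/63}=O(\eta^{-1/64})$. The last
bound in \eqref{norms}, H\"older's inequality and \eqref{three} give
$DG(gW)=O_2(\eps^{7/4})$. Thus \eqref{Lambda} becomes
\begin{equation}\label{Lambda2}
 \Lambda=z-m^\circ-r^{-2}g(z)W+O_2(\eps^{7/4}).
\end{equation}

\emph{Step 5: the remaining fluctuation.} We show that $\E[g(z)W|y]=O_2(\eps^2)$.
Let $\Psi$ be a function of $y$ with $\|\Psi\|_2=1$, and put
$\Xi=S(g(z)\Psi)=O_2(\eps)$. Since $\E\tau^0(z_1)=r+O(\eps)$,
\[
 \ip\Psi{gW}=\ip{\tau^0-r}{\Xi}+O(\eps^2).
\]
For $t>0$ let
\[
 \omega(t)=\frac1{\tau^0(t)\phi(t)}\int_t^\infty(\tau^0-r)\phi .
\]
Numerator and denominator both have a simple zero at $t=0$. The functions $\omega$
and $\omega'$ are bounded, and $(t-a)\omega-\tau^0\omega'=\tau^0-r$. Extend $\omega$
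as an odd function and apply \eqref{ibp} to $\theta=\omega(z)\Xi$.

By \eqref{Lambda2}, $\Lambda=z-ay+ab+O_2(\eps)$. By \eqref{three},
$\ip{b\omega}\Xi=\ip{S(b\omega)}{g\Psi}=O(\eps^2)$. So
\[
 \ip\Lambda\theta=\ip{(z-ay)\omega}\Xi+O(\eps^2).
\]
On the other side,
\[
 \tr(V\nabla\theta)=\sum_kV_{kk}\,\omega'(z_k)\Xi_k
 +\sum_{j,k}V_{jk}\,\omega(z_k)S_{kj}\,g'(z_j)\Psi_j .
\]
We have $V_{kk}=\tau_k-\tau_k^2G_{kk}$. By \eqref{tauexp} and \eqref{three}, the mean
of the first sum is $p\ip{\tau^0\omega'}\Xi+O(p\eps^2)$. In the second sum we use
\[
 S_{jj}=\eps^2,\qquad \sum_kS_{kj}^2\le\eps^3,\qquad
 \sum_{k\ne j}V_{jk}^2\le(GDG)_{jj}\le G_{jj}.
\]
As $(G_{jj})_j=\cO(\eps)$, its mean is $O(p\eps^2)$ by the Cauchy-Schwarz inequality.
Thus \eqref{ibp} gives $\ip{\tau^0-r}\Xi=O(\eps^2)$, as required. Taking the
conditional expectation of \eqref{Lambda2} proves the lemma.
\end{proof}

\begin{proof}[Proof of theorem~\ref{main}]
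Only the upper bound remains. Let $n\sim N(0,I_p)$, and couple the two models by
$z=(I-P)n$ and $\tilde z=z+(\eta/(1+\eta))^{1/2}Pn$, with $\eta=\eps^{32}$. Their
labels $y$ and $\tilde y$ differ at each site with probability $O(\sqrt\eta)$. The
conditional entropy $H(y|\tilde y)$ is therefore $O(p\sqrt\eta\log(1/\eta))$.

Apply \eqref{shift} to the law of $n$ given $\tilde y$, conditioned further on $y$.
Since $z=(I-P)\tilde z$, this gives
\[
 (1-\eps)q=\|\E[z|y]\|_2^2\le\|\E[z|y,\tilde y]\|_2^2
 \le\|\E[\tilde z|\tilde y]\|_2^2+2H(y|\tilde y)/p .
\]
By lemma~\ref{post}, the right side is
$2\ip{\tilde z}{m^\circ(\tilde y)}-\|m^\circ(\tilde y)\|_2^2+O(\eps^{7/2})$.

We have $\|y-\tilde y\|_2=O(\eta^{1/4})$, and the same bound holds for
$P(y-\tilde y)$. H\"older's inequality and \eqref{sizes} then give
$m^\circ(\tilde y)-m^\circ(y)=O_2(\eta^{1/8})=O_2(\eps^4)$. We may thus remove the
tildes, which yields $q\le R(c/\sqrt{1-\eps})+O(\eps^{7/2})$. Lemma~\ref{cubic}
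completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Randomly orthogonalized patterns}\label{sec:haar}

To compare with the actual random ensemble, we verify its replica prediction by a
cavity argument. We allow multilevel outputs for later use. This subsection is
auxiliary, and the formula itself is that of \cite{Kab,SK}.

Fix $\beta>1$ and a partition of $\R$ into finitely many intervals. Let $X$ be a Haar
distributed $n\times N$ matrix with orthonormal columns, where $n/N\to\beta$. Let
$y_\mu$ be the interval that contains $\sqrt\beta\,x_\mu\T w$. For $0<v\le1$ and
$\ell\sim N(0,1-v)$ independent of $\xi$, define
\[
 U(v)=1-\E\Var\bigl(\xi\,\big|\,\ell,\ \text{the interval containing }\ell+\sqrt v\,\xi\bigr),
\]
and put $U(0)=0$. For the sign output this is the function in \eqref{popt}.

The function $U$ is continuous and nondecreasing. Indeed, let $\mathcal V\le v$ be
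the conditional variance of $\ell+\sqrt v\xi$. The derivative of $\E\mathcal V$ with
respect to $1/v$ is $-\E\mathcal V^2$ \cite{GWSV}. So $1-U=\E\mathcal V/v$ is
nondecreasing in $1/v$.

\begin{proposition}\label{haar}
As $N\to\infty$, $N^{-1}|w-\E[w|y,X]|^2$ converges in probability and in mean to the
unique solution $e$ of
\begin{equation}\label{fix}
 1-e=\beta U(v),\qquad v=\frac{e}{1-(1-e)/\beta}.
\end{equation}
\end{proposition}

\begin{proof}
Uniqueness follows from monotonicity. By the Poincar\'e inequality it suffices to
study $e_N=N^{-1}\tr\Cov(w|y,X)$. Integration by parts in the cell gives
\begin{equation}\label{cell}
 N(1-e_N)=\sum_\mu A_\mu,\qquad A_\mu=\sum_t\nu_\mu(t)\,|t-m_\mu| .
\end{equation}
Here $\nu_\mu$ and $m_\mu$ are the posterior density and mean of
$\sqrt\beta x_\mu\T w$, and $t$ runs over the finite endpoints of $y_\mu$.
Log-concavity gives $A_\mu\le2$.

Let $x$ be the last row, $u=x/|x|$ and $c^2=1-|x|^2$, so that $c^2\to1-1/\beta$. The
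other rows form a matrix $Y(I-xx\T)^{1/2}$, where $Y$ is Haar and independent of $x$.
Their labels specify a convex cell $\mathcal C$, determined by $Y$, that contains
$w'=(I-xx\T)^{1/2}w$.

Introduce a reference law under which $w'$ is standard Gaussian and independent of
$(x,Y)$. Given $x$, the true law has density at most $1/c$ relative to it, and this
density is a function of $u\T w'$. Let $m_{\mathcal C}$ and $Ne_{\mathcal C}$ be the
mean and total variance of the standard Gaussian restricted to $\mathcal C$. Relative
to this restriction, the full posterior of $w'$ has a density whose supremum is
bounded in probability. The Poincar\'e inequality and \eqref{shift} therefore give
$e_N-e_{\mathcal C}\to0$ in probability.

Under the reference law, $u$ is uniform and independent of $\mathcal C$. For two
independent points of $\mathcal C$ centered by $m_{\mathcal C}$, the Poincar\'e
inequality shows that the squared norms are $Ne_{\mathcal C}+o(N)$ and the inner
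product is $o(N)$. The second moment argument for random projections \cite{DF}
applies. It shows that the density $f$ of $u\T w'$ in the cell is asymptotically
$N(u\T m_{\mathcal C},e_{\mathcal C})$. Also $u\T m_{\mathcal C}$ is asymptotically
$N(0,1-e_{\mathcal C})$ given $e_{\mathcal C}$.

Pass to a subsequence along which $e_{\mathcal C}$ converges in law to a random $e$.
Under the true law, the posterior of $t=u\T w$ given $\mathcal C$ is proportional to
$\phi(t)f(ct)/\phi(ct)$. On $\{e>0\}$ it converges to a Gaussian law with precision
$1-c^2+c^2/e=1/v$. The limiting experiment is a Gaussian observation of
$t\sim N(0,1)$, so the posterior mean has law $N(0,1-v)$. Weak convergence of
log-concave laws implies convergence of densities and moments. By the
one-dimensional case of \eqref{cell}, the limit of $A_n$ has conditional mean $U(v)$
given $e$. On $\{e=0\}$ the posterior concentrates away from the endpoints, and
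$A_n\to0$.

Multiply \eqref{cell} by a continuous function $k(e_N)$ and use the exchangeability
of the rows. We obtain $\E\,k(e)[1-e-\beta U(v)]=0$ for every $k$. Hence $e$ solves
\eqref{fix} almost surely.
\end{proof}

For the sign output and $\beta=\alpha$, the limiting overlap is thus $\qP(\alpha)$.

\subsection{Optimal WBE sequences}

\begin{corollary}\label{cor}
For all $p,N$ with $0<\eps\le\eps_0$,
\[
 \max_{X\ {\rm WBE}}q(X)=\qP+\kappa\eps^3+O(\eps^{7/2}),\qquad
 \min_{X\ {\rm WBE}}q(X)\ge\qP-O(\eps^{7/2}).
\]
In particular, there is $\alpha_0>1$ such that, for every $\alpha\in(1,\alpha_0)$,
deterministic WBE matrices have a strictly larger limiting overlap than random ones.
\end{corollary}

\begin{proof}
By theorem~\ref{main}, we only need a WBE matrix with $Q=\eps^3(1-O(\eps))$. We take
$P=A\T A$, where $A$ has $p-N$ orthonormal rows and $p$ columns of squared length
$\eps$. Any orthonormal basis of $\ker A$ then forms the columns of a WBE matrix.

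The spectral tetris construction \cite{CFMWZ} produces $A$ row by row. Add columns
$\sqrt\eps\,e_k$ as long as row $k$ has squared length at most one. If a deficit
$2x\in(0,\eps)$ remains, add the two columns $\sqrt x\,e_k\pm\sqrt{\eps-x}\,e_{k+1}$.
The last row has no deficit, because $p\eps=p-N$. Each $k$ receives at least
$1/\eps-3$ columns $\sqrt\eps\,e_k$. Hence
$Q\ge\eps^5(1/\eps-3)(1/\eps-4)$.
\end{proof}

Equality in $Q\le\eps^3(1-\eps)$ holds exactly when every entry of $P$ is $0$ or
$\pm\eps$. Then $n=1/\eps$ is an integer. Up to signs, the patterns are the vertices
of regular simplices with $n$ vertices each, lying in mutually orthogonal subspaces.
Theorem~\ref{main} shows that every maximizer of the overlap among WBE matrices has
$Q=\eps^3(1-O(\sqrt\eps))$.

The overlap of one simplex is continuous in its vertices. For large $n$, a small
generic perturbation of it therefore still exceeds $\qP$. Orthogonal unions of copies
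of this block show that the POPT curve is also exceeded by matrices with equal row
lengths whose spectrum is not flat.

\subsection{Asymptotic learning curve}

Let $c_*=2\int\phi^2/\Phi\simeq1.806$ and $K=2\pi/c_*^2\simeq1.926$. For both i.i.d.\
and random WBE patterns, the squared error per weight is asymptotic to $K/\alpha^2$
at large $\alpha$ \cite{SK,BKMMZ}. The coefficients $0.442$ and $0.625$ are
$\sqrt K/\pi$ and $\sqrt{2K}/\pi$.

\begin{theorem}\label{large}
{\rm(i)} For every $\delta>0$ there is $K'<K$ with the following property. For all
large $\alpha$ there are random pattern matrices with $p\le\alpha N$, independent of
the teacher, such that
\[
 \liminf_{N\to\infty}\ \Pr\Bigl(N^{-1}\bigl|w-\E[w|y,X]\bigr|^2\le K'/\alpha^2\Bigr)\ge1-\delta .
\]
{\rm(ii)} Suppose that each label may have a prescribed threshold,
$y_\mu=\sgn(x_\mu\T w-\theta_\mu)$. Then for all large $\alpha$ there are
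non-adaptive designs with $p\le\alpha N$ and
$\limsup_N(1-q)\le1.77/\alpha^2$.
\end{theorem}

Quantized tight frames are a classical device \cite{GVT}. Here one weight of the
teacher is used as the unit in which the thresholds are measured.

\begin{proof}
(i) Write $w=(w_0,w')$. Let $x_\mu$ be the rows of a Haar matrix with orthonormal
columns, of size $\lfloor\beta(N-1)\rfloor\times(N-1)$. Put
$k=\lfloor\alpha/\beta\rfloor$ and $\theta_l=T(2l/k-1)$ for $l=1,\dots,k$. The
patterns are all the vectors $(-\theta_l,\sqrt\beta x_\mu)$. Given $w_0=g$, the labels
quantize $\sqrt\beta x_\mu\T w'$ with spacing $\Delta=2T|g|/k$. A student who knows
$g$ therefore has the error $e(g)$ of proposition~\ref{haar}.

Knowledge of $g$ is not needed. In a given cell, let $f$ be the posterior density of
$w_0$ and let $m(t)=\E[w'|w_0=t]$. By Pr\'ekopa's theorem \cite{BL}, the function
$\log\bigl(f(t)\,\E[\exp(\theta\T w')|w_0=t]\bigr)-|\theta|^2/2$ is concave in
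$(t,\theta)$. Compare $(t,\theta)$ and $(t',-\theta)$ with their midpoint, use
Jensen's inequality, and optimize over $\theta$. This gives
\[
 \tfrac14|m(t)-m(t')|^2\le2\log\max f-\log f(t)-\log f(t').
\]
A log-concave density satisfies $\E\log(\max f/f)\le1$ \cite{BM}. So $m(w_0)$ has
total variance at most four, and the true student also has limiting error $e(w_0)$.

Fix $L>0$ and put $v_0=(\Delta/L)^2$. As $k\to\infty$, a Riemann sum gives
\[
 U(v_0)\to P_g\,U_0(L),\qquad P_g=\Pr(|\xi|<T|g|),\qquad
 U_0(L)=\frac1L\int\frac{(\phi(x)-\phi(x-L))^2}{\Phi(x)-\Phi(x-L)}\,dx .
\]
Suppose that $\beta P_gU_0(L)>1$. By monotonicity, the solution of \eqref{fix} has
$v<v_0$ for large $k$. Since $e=v(1-1/\beta)/(1-v/\beta)$, we get
\begin{equation}\label{bound}
 \limsup_{\alpha\to\infty}\alpha^2e(g)\le\frac{4\beta^2T^2g^2}{L^2}\Bigl(1-\frac1\beta\Bigr).
\end{equation}

The integrand of $U_0$ is symmetric about $L/2$. On $x<L/2$ its denominator is at
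most $\Phi(x)$. This gives $LU_0(L)\ge c_*-O(\exp(-L^2/16))$ for large $L$.

Choose $0<g_1<g_2$ with $\Pr(g_1\le|w_0|\le g_2)>1-\delta$. Take
\[
 T=\beta^{-2/3},\qquad L=\beta P_gc_*(1-\beta^{-4/3}).
\]
Uniformly for $g_1\le|g|\le g_2$, we have $P_g=aT|g|(1+O(\beta^{-4/3}))$, and $L$ is
of order $\beta^{1/3}$. So $\beta P_gU_0(L)>1$ for large $\beta$, and the right side
of \eqref{bound} is
\[
 K\bigl(1-\beta^{-1}+O(\beta^{-4/3})\bigr).
\]
Fix a large $\beta$ and put $K'=K(1-1/(2\beta))$. Dominated convergence in $g$ proves
(i).

(ii) Use the same design on all $N$ weights, with fixed thresholds $\theta_l$, so
that $g=1$. The quantity $1-U_0(L)$ is the least mean squared error in estimating
$\xi$ from its sum with an independent uniform variable of width $L$. The linear
estimator gives $U_0(L)\ge(1+L^2/12)^{-1}$. Take $\beta=2$ and $T=1.15$, for which
$2P_1-1>0.4997$. Then \eqref{bound} holds with $L^2=12\times0.4997$, and its right
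side is less than $1.765$.
\end{proof}

\section{Summary}

We have determined the overlap of every WBE matrix to third order in $\alpha-1$. The
spectrum fixes the first two orders. At the third, the fourth powers of the pattern
correlations enter with a positive coefficient. The presumed optimal curve of
\cite{SK} is therefore not the best overlap available under a power constraint. To
this order it is the smallest overlap that WBE sequences can have, and unions of
regular simplices attain the largest. At large $\alpha$, the leading coefficient can
be improved at any fixed confidence level, and in the mean if thresholds are allowed.

These results have limits. The gain in corollary~\ref{cor} is numerically very small,
and we have not made $\alpha_0$ explicit. The upper bound covers WBE matrices only,
so the optimum over all matrices is not determined. In theorem~\ref{large}(i), the
gain that we prove shrinks as $\delta\to0$. We do not know whether the constant $K$
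can be lowered in the mean without thresholds. It also remains open whether random
WBE sequences maximize the mutual information, rather than the overlap, among all
pattern matrices.

\end{document}
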